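# Few Centralized vs Many Decentralized Brute-Force Attackers: The Coordination Number of Guessing with Side-Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaks about a password are often scattered among attackers who do not communicate. Salamatian, Huleihel, Beirami, Cohen and Médard considered uniformly random bits seen through binary erasure or binary symmetric channels. They found that two attackers who pool their observations outperform any fixed number who do not. We ask how many pooled attackers are needed in general. Throughout, alphabets are finite, the attackers see conditionally independent outputs of one memoryless channel, and their number is fixed as the password length grows. Attacks are compared by the exponent of the $\rho$-th moment of the number of guesses.

For every i.i.d. source and every $\rho>0$, we determine, within an additive $4(1+\rho)$, the least number of pooled attackers that match any number of uncoordinated ones on every channel. For a uniform $q$-ary source it is $\kappa_\rho\log(q-1)+O(1+\rho)$. The constant $\kappa_\rho$ is explicit: it equals $\rho$ exactly when $\rho\le1$, and it grows like $\rho^2/\log\rho$. For $\rho=1$, the fair bit is the only i.i.d. source of full support for which two attackers always suffice. We also prove that, on each channel, i.i.d. sources are the worst case among all password distributions. This identifies the channels on which a finite pool suffices for every distribution. On the binary symmetric channel with $\rho=1$, two attackers do.

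## I. Introduction

A brute-force attack tries candidate passwords until one is accepted, and its cost is the number of trials. Alice draws a password $\mathbf X$ of $n$ letters, and Bob works through a list of candidates. The position of $\mathbf X$ in his list is the *guesswork*. In a targeted attack Bob also holds side-information, such as an old password of Alice's, and orders his list accordingly.

When several agents hold different side-information, they can pool it and build one list, or each can run a private list until one of them succeeds. Salamatian et al. [1], [2] compared these two mechanisms for uniform bits and the average guesswork. On the binary erasure channel (BEC) and the binary symmetric channel (BSC), two coordinated agents have a smaller exponent than any finite number of uncoordinated ones.

A defender rarely knows the channel through which information leaks, and real passwords are not uniform bits. We therefore ask whether some finite pool matches every uncoordinated group *on every channel*, and how large that pool must be. We call the least such size the *coordination number*. Its finiteness is not evident. Guessing moments are dominated by unusually bad side-information. A large uncoordinated group escapes this effect, because one of its members receives a typical observation, whereas a pool of fixed size does not.

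**Related Work:** Guesswork was introduced by Massey [3], and Arikan [4] expressed its moments through Rényi entropy. Later work treats unsynchronized guessers [5], distributed hints [6], compressed side-information [7], and tail exponents of conditional guesswork [8]. The closest work is [1]. It gives a decentralized exponent for general memoryless channels, and compares the two mechanisms for uniform bits on the BEC and the BSC.

Mathematically, we compare a Rényi information of $k$ views with the Shannon information of one view. Rameshwar and Weinberger [9] determine how fast the Shannon information of $k$ views approaches the input entropy, at a rate that depends on the channel. Bounds between Shannon information and Hellinger or Bhattacharyya quantities appear in [10], [11]. Samorodnitsky [12] and Hązła, Samorodnitsky and Sberlo [13] bound the weight enumerator of a binary linear code by its equivocation on an erasure channel. Our BSC result is an inequality of a similar kind for arbitrary distributions.

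Several of our tools are borrowed. Averaging posteriors is Stone's opinion pool [14]. Raising a moment order in small steps is in the spirit of Gross's proof of hypercontractivity [15]. Our telescoping argument is the standard one for more capable channels [16], [17]. Bounding the conditional variance of an information density by a Poincaré-type inequality follows Polyanskiy and Verdú [18].

**Main Contributions:**

- Theorem 1 determines the coordination number of every i.i.d. source, for every $\rho>0$, within an additive $4(1+\rho)$. The upper bound needs only that the pooled agents average their posteriors letter by letter.
- Theorem 2 gives a single-letter formula for the worst disadvantage of $k$ pooled agents over all password distributions, with arbitrary memory.
- Theorem 3 characterizes the channels on which a finite pool suffices for all distributions. It gives a pool size valid on all channels when each letter's conditional law is bounded below. Without either condition, the worst disadvantage is $e^{-k/\rho+O(\log k)}$ for fixed $\rho$ and input alphabet.
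- Theorem 4 treats two agents at $\rho=1$. Among i.i.d. sources of full support, they suffice on all channels only for fair bits. They suffice for all sources on the BSC.

We do not determine the exact coordination number inside the additive window, nor the best leading constant for sources with memory in Theorem 3(b).

**Relation to [1]:** In [1], each uncoordinated agent guesses in order of posterior probability, and Remark 1 there raises the possibility of lists agreed in advance. We allow such agreement. Our sufficiency results therefore cover the lists of [1], and our necessity results refer to the best agreed lists. Corollary 3 of [1] gives $H(X|Y)$ as the limiting decentralized exponent. This is the right value in the examples of [1] at $\rho=1$, but not in general, as a useless channel with a biased source shows. We use Lemma 1 below instead.

## II. Notation and Background

Logarithms are natural, alphabets are finite, and $q=|\mathcal X|\ge2$. Vectors of length $n$ are bold, and $\mathbf x_{-i}$ omits coordinate $i$. We fix $\rho>0$ and write
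$$p=1+\rho,\qquad \theta=\rho/p.$$
A channel $W$ has rows $W_x=W(\cdot|x)$, and $\mathbb E_x$ denotes expectation given the input $x$. An input law $\mu$ gives the output law $\mu W$, the posterior $\mu(x|y)$, the mutual information $I(\mu,W)$ and the equivocation $H_\mu(X|Y)$. The $k$-view channel is $W^k(z|x)=\prod_{j}W(y_j|x)$, where $z=(y_1,\dots,y_k)$. The binary entropy function is $h_2$.

We often use Gibbs' inequality $\mathbb E_Qf-D(Q\|P)\le\log\mathbb E_Pe^f$. We also use the bound $H(X|Y)\le-\mathbb E\log\tau(X|Y)$, valid for every conditional law $\tau$.

**Background on Guesswork:** A guessing function $G(\cdot|z)$ is a bijection from the candidates to an initial segment of the positive integers. For a source $P$ with $k$ views, put
$$N(z)=\sum_x\big(P(x)W^k(z|x)\big)^{1/p},\qquad \Psi_k(P)=\log\sum_zN(z)^p .$$
This quantity has the standard representations
$$\Psi_k(P)=\min_\tau\log\mathbb E\,\tau(X|Z)^{-\rho}=\max_{Q_{XZ}}\big\{\rho H_Q(X|Z)-D(Q_{XZ}\|P\times W^k)\big\}.\tag{1}$$
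Indeed, the two inequalities above show that the maximum is at most the minimum. Both objectives equal $\Psi_k(P)$ at
$$\tau^*(x|z)=\frac{(P(x)W^k(z|x))^{1/p}}{N(z)},\qquad Q^*(x,z)\propto\big(P(x)W^k(z|x)\big)^{1/p}N(z)^\rho.\tag{2}$$

**Guesswork with typical side-information:** Uncoordinated groups will be governed by
$$\Phi(P)=\max_Q\big\{\rho H_Q(X|Y)-D(Q\|P)\big\},$$
in which the source may deviate but the channel may not. For every conditional law $\tau$, the same two inequalities give
$$e^{\Phi(P)}\le\sum_xP(x)\exp\big(-\rho\,\mathbb E_x\log\tau(x|Y)\big).\tag{3}$$

The equivocation is concave in $Q$, and $-D(Q\|P)$ has infinite inward slope at the boundary. Hence a maximizer $Q$ has the same support as $P$. The first-order condition says that $-\rho\,\mathbb E_x\log Q(x|Y)-\log(Q(x)/P(x))$ is constant on this support. Averaging under $Q$ identifies the constant as $\Phi(P)$, so
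$$Q(x)=e^{-\Phi(P)}P(x)\exp\big(-\rho\,\mathbb E_x\log Q(x|Y)\big).\tag{4}$$
In particular, the posterior of $Q$ attains equality in (3).

For a law $\mathbf P$ on $\mathcal X^n$, we define $\Psi_k(\mathbf P)$ and $\Phi(\mathbf P)$ in the same way, with the channel acting independently on each letter.

## III. Coordinated and Uncoordinated Brute-Force Attacks

A *source* is any sequence of laws $\mathbf P=\mathbf P_n$ on $\mathcal X^n$. Agent $j$ observes the output $\mathbf Y_{(j)}$ of $\mathbf X\sim\mathbf P$ through the memoryless channel $W$. The observations are independent given $\mathbf X$.

**Centralized Mechanism:** A pool of $k$ agents has cost
$$M^{(c)}_k=\min_G\mathbb E\,G(\mathbf X|\mathbf Y_{(1)},\dots,\mathbf Y_{(k)})^\rho .$$
Arikan's bounds [4] state that
$$\Psi_k(\mathbf P)-\rho\log(1+n\log q)\le\log M_k^{(c)}\le\Psi_k(\mathbf P).\tag{5}$$

**Decentralized Mechanism:** A group of $m$ uncoordinated agents has cost
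$$M^{(d)}_m=\min_{G_1,\dots,G_m}\mathbb E\min_{j\le m}G_j(\mathbf X|\mathbf Y_{(j)})^\rho .$$
Shared randomness cannot lower this cost, since it only averages over deterministic strategies.

**Definition 1.** The *deficit* of $k$ pooled agents, for a given source and channel, is
$$\Delta_k=\sup_{m\ge1}\ \limsup_{n\to\infty}\frac1n\log\frac{M_k^{(c)}}{M_m^{(d)}}.$$
We say that $k$ agents *suffice* if $\Delta_k\le0$. The *coordination number* $k^*_\rho(P)$ is the least $k$ that suffices for the i.i.d. source $P$ on every channel.

**Lemma 1.** For all $n$, $m$ and $\mathbf P$,
$$\log M_m^{(d)}\ge\Phi(\mathbf P)-\rho\log\big(m(1+n\log q)\big)-\rho\sqrt{2qmn}.\tag{6}$$
For an i.i.d. source $P$, we have $\Delta_k=\Psi_k(P)-\Phi(P)$.

The proof is in the Appendix. Because of (6), all our upper bounds on the deficit remain valid when $m=o(n)$.

**Toy Example:** Take uniform lowercase letters, each erased with probability $0.9$, and let $\rho=1$. Then $\Psi_k=\log(1+25\cdot0.9^k)$. For $k=2,3,4$ this is approximately $3.056$, $2.956$ and $2.857$. On the other hand, $\Phi=0.9\log26\approx2.932$. A large uncoordinated group thus beats three pooled agents, and loses to four.

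### A. Memoryless Passwords

Let $P$ have full support, and define
$$\pi(x)=\frac{P(x)^{1/p}}{\sum_{x'}P(x')^{1/p}},\qquad\lambda=\min_x\pi(x),\qquad\Lambda=\log\frac{1-\lambda}{\lambda}\ge0 .$$
For a uniform source, $\Lambda=\log(q-1)$. Define also
$$\kappa_\rho=\sup_{0<u<1}\frac{\rho u}{(1-\theta u)\log\frac1{1-u}}.\tag{7}$$

**Theorem 1.** For every $P$ of full support and every $\rho>0$,
$$\max\{1+\rho,\ \kappa_\rho\Lambda\}\ \le\ k^*_\rho(P)\ <\ \kappa_\rho\Lambda+4(1+\rho).$$
For $\rho=1$ and $\lambda<1/2$, we also have $k_1^*(P)\ge\Lambda/(1-2\lambda)$.

**Remark 1.** The constant changes form at $\rho=1$. Since $\log\frac1{1-u}\ge u/(1-u/2)$, we have $\kappa_\rho=\rho$ for $\rho\le1$, with the supremum approached as $u\to0$. The ratio in (7) is $\rho(1+(\theta-\frac12)u+O(u^2))$, so $\kappa_\rho>\rho$ for $\rho>1$. Substituting $1-u=e^{-d}$ gives
$$\frac{\rho}{\kappa_\rho}=\inf_{d>0}\Big\{\frac d{e^d-1}+\frac dp\Big\}.$$
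One of the two terms is always at least $(\log p)/p$, and $d=\log p+\log\log p$ attains this asymptotically. Hence $\kappa_\rho\sim\rho^2/\log\rho$ as $\rho\to\infty$.

**Remark 2.** One further agent makes the advantage strict whenever two distinct rows of $W$ have a common output $y_0$. Indeed, the reverse Minkowski inequality gives $\sum_yN(z,y)^p\le N(z)^p$, strictly at $z=(y_0,\dots,y_0)$. Hence $\Psi_{k+1}(P)<\Psi_k(P)$.

The upper bound comes from the following strategy. Fix an input law $\mu$ and a letter $x$ with $\mu(x)>0$. Put
$$\imath_x(y)=\log\frac{W(y|x)}{\mu W(y)},\qquad D_x=\mathbb E_x\,\imath_x(Y)\ge0,\qquad A_x=\frac1k\sum_{j=1}^ke^{\imath_x(Y_j)-D_x}.$$
Note that $\imath_x\le\log(1/\mu(x))$ and $\mathbb E_xe^{-\imath_x(Y)}\le1$. The average of the agents' posteriors is
$$\tau_\mu(x|Z)=\frac1k\sum_{j=1}^k\mu(x|Y_j)=\mu(x)e^{D_x}A_x.\tag{8}$$

**Lemma 2.** We have $\mathbb E_xA_x^{-\rho}\le1$ under either of the following conditions.

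1. $\imath_x\le\ell$ and $k\ge\rho\ell+3\rho+3$.
2. For some $\Lambda\ge0$, $\ 1/\mu(x)\le1+e^{\Lambda+\theta D_x}$ and $k\ge\kappa_\rho\Lambda+4\rho+3$.

This is the main technical step, and it is proved in the Appendix.

*Proof of Theorem 1.* By Lemma 1, $k$ agents suffice exactly when $\Psi_k\le\Phi$.

*Upper bound.* Fix $W$, let $Q$ attain $\Phi(P)$, and take $\mu=Q$. Since $\mathbb E_x\log Q(x|Y)=\log Q(x)+D_x$, equation (4) gives $Q(x)\propto\pi(x)e^{-\theta D_x}$. Every $D_{x'}$ is nonnegative, so
$$\frac1{Q(x)}\le1+\frac{1-\pi(x)}{\pi(x)}e^{\theta D_x}\le1+e^{\Lambda+\theta D_x}.$$
Let $k=\lceil\kappa_\rho\Lambda+4\rho+3\rceil$. By (1), (8), the second case of Lemma 2, and (4),
$$e^{\Psi_k}\le\sum_xP(x)\big(Q(x)e^{D_x}\big)^{-\rho}\,\mathbb E_xA_x^{-\rho}\le\sum_xP(x)\big(Q(x)e^{D_x}\big)^{-\rho}=e^{\Phi}.$$

*The lower bound $\kappa_\rho\Lambda$.* Let $k<\kappa_\rho\Lambda$. Choose $u\in(0,1)$ such that, with $d=\log\frac1{1-u}$,
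$$k(1-\theta u)d\le\rho u\Lambda.\tag{9}$$
Let $\pi(x_0)=\lambda$. Consider the channel that outputs $1$ with probability $u$ on input $x_0$, and outputs $0$ in all other cases. By (2), the number $s=\tau^*(x_0|0,\dots,0)$ satisfies $1/s=1+e^{\Lambda+kd/p}$.

Apply (3) with $\tau(\cdot|0)=\tau^*(\cdot|0,\dots,0)$ and $\tau(x_0|1)=1$, and evaluate (1) at $\tau^*$. The letters $x\ne x_0$ contribute equally to the two sums. Therefore
$$e^{\Psi_k}-e^\Phi\ge P(x_0)\big[e^{-kd}s^{-\rho}+1-e^{-kd}-s^{-\rho(1-u)}\big]>P(x_0)s^{-\rho}\big[e^{-kd}-s^{\rho u}\big].$$
By (9), $s^{\rho u}\le e^{-\rho u\Lambda-\theta ukd}\le e^{-kd}$. Hence $\Psi_k>\Phi$.

*The other lower bounds.* Let $f>0$ satisfy $\mathbb E_\pi f=1$, and take the binary-output channel $W(1|x)=\eta f(x)$ with $\eta\to0$. Write $P=c\,\pi^p$. Sorting the outputs $z$ by their number of ones gives
$$e^{\Psi_k}/c=1-k\eta\big(1-(\mathbb E_\pi f^{1/p})^p\big)+O(\eta^2).$$
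Taking the posterior of $\pi$ in (3) gives
$$e^\Phi/c\le\sum_x\pi(x)e^{-\rho D(W_x\|\pi W)}=1-\rho\eta\,\mathbb E_\pi f\log f+O(\eta^2).$$
If $k$ suffices on every channel, it follows that
$$\rho\,\mathbb E_\pi f\log f\le k\big(1-(\mathbb E_\pi f^{1/p})^p\big).\tag{10}$$
Taking $f=1+\epsilon g$, with $g\neq0$ centered, and comparing terms of order $\epsilon^2$ gives $\rho\le k\theta$. That is, $k\ge1+\rho$. For $\rho=1$, take $f=e^{\Lambda}$ at $x_0$ and $f=e^{-\Lambda}$ elsewhere. Then (10) reads $(1-2\lambda)\Lambda\le k(1-2\lambda)^2$. ∎

For $\rho=1$, (10) is the logarithmic Sobolev inequality for the chain that resamples from $\pi$. Its best constant, $\Lambda/(1-2\lambda)$, was found by Diaconis and Saloff-Coste [19]. The value $2$ at $\lambda=1/2$ is the number of agents in [1].

### B. Passwords with Memory

Define
$$\Gamma_k(\mu,W)=\rho I(\mu,W)-\min_V\big\{\rho I(\mu,V)+D(V\|W^k|\mu)\big\},\qquad\Gamma_k(W)=\sup_\mu\Gamma_k(\mu,W),$$
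where $V$ ranges over channels from $\mathcal X$ to $\mathcal Y^k$. The minimum is $\rho$ times the Augustin–Csiszár information of order $1/p$ of $W^k$ [20]. Point masses show that $\Gamma_k(W)\ge0$.

**Theorem 2.** Fix $W$, $k$ and $\rho$. The supremum of $\Delta_k$ over all sources equals its supremum over i.i.d. sources (not necessarily of full support), and both equal $\Gamma_k(W)$.

No stationarity or mixing is assumed. Combined with Lemma 2, the theorem and its proof give the following.

**Theorem 3.** Let $\rho>0$.

**(a)** On a channel $W$, some finite $k$ suffices for all sources if and only if any two rows of $W$ have equal or disjoint supports. In that case every $k\ge\rho\varepsilon+3(1+\rho)$ suffices, where $\varepsilon$ is the largest value of $\log\frac{W(y|x)}{W(y|x')}$ over positive entries. Otherwise every $k$ fails for some i.i.d. source.

**(b)** Suppose that the laws $\boldsymbol\pi\propto\mathbf P^{1/p}$ are positive and satisfy $\boldsymbol\pi(x_i|\mathbf x_{-i})\ge\lambda>0$ for all $n$, $i$ and $\mathbf x$. Then every $k\ge(1+\rho)(\rho\log\frac1\lambda+3)$ suffices on every channel.

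**(c)** Suppose that $\ell=(k-3)/\rho-3\ge1$. Taking the supremum over all sources and all channels with input alphabet $\mathcal X$,
$$\frac1k\,e^{-1-(k+3)/\rho}\ \le\ \sup\Delta_k\ \le\ \rho q\,\ell e^{-\ell}.$$

Part (b) covers, for example, every homogeneous Markov source with positive initial and transition probabilities. By Theorem 1, its dependence on $\log(1/\lambda)$ has the right order.

*Proof of Theorem 2.* Let $(\mathbf X,\mathbf Z)$ have the law $Q^*$ of (2) for the source $\mathbf P$, where $Z_i\in\mathcal Y^k$ collects the views of letter $i$. Draw $\mathbf Y$ from $\mathbf X$ through $W$, independently of $\mathbf Z$ given $\mathbf X$. Using $Q^*_{\mathbf X}$ in the definition of $\Phi$, we get
$$\Psi_k(\mathbf P)-\Phi(\mathbf P)\le\rho\big[H(\mathbf X|\mathbf Z)-H(\mathbf X|\mathbf Y)\big]-D\big(Q^*_{\mathbf Z|\mathbf X}\,\|\,(W^k)^{\otimes n}\,\big|\,Q^*_{\mathbf X}\big).$$

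Let $S_i=(Z_1,\dots,Z_{i-1},Y_{i+1},\dots,Y_n)$. Given $S_i$, let $\mu_i$ be the law of $X_i$, and let $V_i$ be the channel from $X_i$ to $Z_i$. Replacing one $Y_i$ by $Z_i$ at a time gives
$$H(\mathbf X|\mathbf Z)-H(\mathbf X|\mathbf Y)=\sum_i\big[I(\mathbf X;Y_i|S_i)-I(\mathbf X;Z_i|S_i)\big]\le\sum_i\mathbb E\big[I(\mu_i,W)-I(\mu_i,V_i)\big].$$
Here we used that $Y_i$ has law $W_{X_i}$ given $(\mathbf X,S_i)$.

The law of $Z_i$ given $(\mathbf X,Z_1,\dots,Z_{i-1})$ equals its law given $(\mathbf X,S_i)$. By the chain rule and convexity, the divergence above is therefore at least $\sum_i\mathbb E\,D(V_i\|W^k|\mu_i)$. Hence
$$\Psi_k(\mathbf P)-\Phi(\mathbf P)\le\sum_{i=1}^n\mathbb E\,\Gamma_k(\mu_i,W).\tag{11}$$
With (5) and (6), this gives $\Delta_k\le\Gamma_k(W)$ for every source.

Conversely, given $\mu$, let $P(x)=C^{-1}\mu(x)\exp(\rho\,\mathbb E_x\log\mu(x|Y))$ on the support of $\mu$, where $C$ normalizes. Inequality (3), applied to the posterior of $\mu$, gives
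$$\Phi(P)\le-\log C=\rho H_\mu(X|Y)-D(\mu\|P).$$
Taking $Q_{XZ}=\mu\times V$ in (1) and optimizing over $V$ gives $\Psi_k(P)-\Phi(P)\ge\Gamma_k(\mu,W)$. Lemma 1 completes the proof. ∎

*Proof of Theorem 3.* For any $V$ with $D(V\|W^k|\mu)<\infty$, equation (8) gives
$$I(\mu,V)\ge\mathbb E_{\mu\times V}\log\frac{\tau_\mu(X|Z)}{\mu(X)}=I(\mu,W)+\mathbb E_{\mu\times V}\log A_X .$$
Applying Gibbs' inequality to each row of $V$, we obtain
$$\Gamma_k(\mu,W)\le\sum_x\mu(x)\log\mathbb E_xA_x^{-\rho}.\tag{12}$$

(a) Suppose that the supports are equal or disjoint. Condition $\mu$ on the set of letters whose rows have the same support as $W_x$. This shifts $\imath_x$ by a constant, so $A_x$ is unchanged. After the shift, $\imath_x\le\varepsilon$. The first case of Lemma 2 and (12) give $\Gamma_k(W)=0$.

Otherwise, there are letters $x,x'$ with a common output $y_0$ such that $W_x$ has mass $u>0$ outside the support of $W_{x'}$. Let $\mu(x)=\eta$ and $\mu(x')=1-\eta$. Data processing gives
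$$I(\mu,W)\ge\eta D(W_x\|\mu W)\ge\eta\big[u\log\tfrac1\eta+(1-u)\log(1-u)\big]\ge\eta u\big(\log\tfrac1\eta-1\big).\tag{13}$$
Let $V_{x'}=W^k_{x'}$, and let $V_x$ be the point mass at $(y_0,\dots,y_0)$. Since $I(\mu,V)\le\eta D(V_x\|W^k_{x'})$,
$$\rho I(\mu,V)+D(V\|W^k|\mu)\le-\eta k\big[\rho\log W(y_0|x')+\log W(y_0|x)\big].\tag{14}$$
Thus $\Gamma_k(\mu,W)>0$ for small $\eta$, and Theorem 2 applies.

(b) We bound the laws $\mu_i$ in (11) from below. Write $g_x=(W_x^k)^{1/p}$, so that $\|g_x\|_p=1$. Fix $(\mathbf x_{-i},\mathbf z_{-i})$ of positive $Q^*$-probability. As a function of $z_i$, $N(\mathbf z)$ is proportional to $\sum_{x'}\nu(x')g_{x'}(z_i)$, where $\nu$ is a mixture of the laws $\boldsymbol\pi(\cdot|\mathbf x'_{-i})$. In particular, $\nu\ge\lambda$. By (2),
$$Q^*(x|\mathbf x_{-i},\mathbf z_{-i})\propto\boldsymbol\pi(x|\mathbf x_{-i})\,h_x,\qquad h_x=\sum_zg_x(z)\Big(\sum_{x'}\nu(x')g_{x'}(z)\Big)^\rho .$$
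The inequalities of Hölder and Minkowski give $h_x\le1$. Keeping only the term $x'=x$ gives $h_x\ge\lambda^\rho$. So the conditional probability is at least $\lambda^p$.

Since $S_i$ is generated from $(\mathbf X_{-i},\mathbf Z_{-i})$ by independent noise, also $\mu_i\ge\lambda^p$. By (12) and the first case of Lemma 2, with $\ell=p\log(1/\lambda)$, every term of (11) is nonpositive. Now use (5) and (6).

(c) By the first case of Lemma 2, letters with $\mu(x)\ge e^{-\ell}$ contribute at most $0$ to (12). For the other letters, the inequality of arithmetic and geometric means and $k\ge\rho$ give
$$\mathbb E_xA_x^{-\rho}\le e^{\rho D_x}\big(\mathbb E_xe^{-\rho\imath_x/k}\big)^k\le e^{\rho D_x}\le\mu(x)^{-\rho}.$$
Each of these letters thus contributes at most $\rho\mu(x)\log(1/\mu(x))\le\rho\ell e^{-\ell}$.

For the lower bound, use (13) and (14) with $u=1/k$, $W(y_0|x')=1$ and $W(y_0|x)=1-u$. Since $-k\log(1-u)\le k/(k-1)\le u(k+2)$,
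$$\Gamma_k(\mu,W)\ge\frac\eta k\Big(\rho\log\frac1\eta-\rho-k-2\Big).$$
Take $\log(1/\eta)=1+(k+3)/\rho$. Theorem 2 gives both bounds. ∎

### C. Two Coordinated Agents

**Theorem 4.** Let $\rho=1$.

**(a)** On a BSC, two agents suffice for every source, with arbitrary memory.

**(b)** For an i.i.d. source $P$ of full support, two agents suffice on every channel if and only if $P$ is uniform on two letters.

**(c)** On a BEC with erasure probability in $(0,1)$, every fixed number of agents fails to suffice for some i.i.d. source.

The two examples of [1], which behave alike for uniform bits, are thus at opposite extremes for general passwords.

*Proof.* (a) By Theorem 2 and Lemma 1, it is enough to prove $\Psi_2(P)\le\Phi(P)$ for each law $P$ on $\{-1,1\}$. Let $\delta$ be the crossover probability and $b=4\delta(1-\delta)$. If $b=0$ or $P$ is a point mass, then $\Psi_2=0\le\Phi$. Otherwise, expanding the square in $\Psi_2$ shows that
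$$K(x,x')=e^{-\Psi_2}\sqrt{P(x)P(x')}\ b^{\mathbf 1\{x\ne x'\}}$$
is a symmetric probability law. Let $Q$ be its marginal, with mean $s\in(-1,1)$. Taking logarithms and averaging gives
$$\Psi_2=H_K(X'|X)+K\{X\ne X'\}\log b-D(Q\|P).$$

The matrix $T(x,x')=e^{h(x+x')/2}b^{\mathbf 1\{x\ne x'\}}$ has a positive eigenvector $v$ with eigenvalue $\chi(h)=\cosh h+\sqrt{\sinh^2h+b^2}$. Bound $H_K(X'|X)$ using the conditional law $T(x,x')v(x')/(\chi(h)v(x))$. Since $X$ and $X'$ have the same law, this gives
$$\Psi_2\le\log\chi(h)-hs-D(Q\|P).$$
Choose $h=h(s)$ by $\sinh h=bs/\sqrt{1-s^2}$, and put $J(s)=\log\chi(h)-hs$. For this choice $(\log\chi)'(h)=s$, so $J'=-h$. Write also
$$L(s)=H_Q(X|Y)=h_2\big(\tfrac{1+s}2\big)+h_2(\delta)-h_2\big(\tfrac{1+(1-2\delta)s}2\big).$$
Regarding both as functions on $(-1,1)$, we find
$$J''(s)=\frac{-b}{(1-s^2)\sqrt{1-s^2+b^2s^2}},\qquad L''(s)=\frac{-b}{(1-s^2)(1-s^2+bs^2)}.$$
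Concavity of the square root gives $1-s^2+bs^2\le\sqrt{1-s^2+b^2s^2}$, so $L-J$ is concave. As $s\to\pm1$, both $\log\chi(h)-|h|$ and $|h|(1-|s|)$ tend to $0$. Hence $J\to0$, and also $L\to0$. It follows that $L\ge J$, and
$$\Psi_2\le H_Q(X|Y)-D(Q\|P)\le\Phi.$$

(b) Every other $P$ has $\lambda<1/2$, and then Theorem 1 gives $k_1^*\ge\Lambda/(1-2\lambda)>2$.

For the fair bit, the inequality $L(0)\ge J(0)$ reads $h_2(\delta)\ge\log(1+4\delta(1-\delta))$. On an arbitrary channel, let $\delta_Y=\Pr\{X=1|Y\}$ and $B_Y=2\sqrt{\delta_Y(1-\delta_Y)}$. Then $\mathbb EB_Y$ is the Bhattacharyya coefficient of the two rows, and $e^{\Psi_2}=1+(\mathbb EB_Y)^2$. The function $\log(1+t^2)$ is convex on $[0,1]$, so
$$\Phi\ge H(X|Y)\ge\mathbb E\log(1+B_Y^2)\ge\Psi_2 .$$

(c) The two rows have supports that overlap and differ, so Theorem 3(a) applies. ∎

## Appendix: Additional Lemmas

*Proof of Lemma 1.* Let $Q$ attain $\Phi(\mathbf P)$, and take expectations with $\mathbf X\sim Q$. For optimal lists $G_j$, Gibbs' inequality gives
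$$\log M_m^{(d)}\ge\rho\,\mathbb E\min_j\log G_j-D(Q\|\mathbf P).$$
Put $L_j=-\log Q(\mathbf X|\mathbf Y_{(j)})$. Then $\mathbb E[e^{L_j}/G_j]\le\sum_{r\le q^n}1/r\le1+n\log q$. By Jensen's inequality,
$$\mathbb E\min_j\log G_j\ge\mathbb E\min_jL_j-\mathbb E\max_j(L_j-\log G_j)\ge\mathbb E\min_jL_j-\log\big(m(1+n\log q)\big).$$
The $L_j$ are identically distributed given $\mathbf X$. Bounding their largest deviation from the conditional mean by the root of the sum of squared deviations gives
$$\mathbb E\min_jL_j\ge H_Q(\mathbf X|\mathbf Y)-\sqrt{m\,\mathbb E\operatorname{Var}(L_1|\mathbf X)}.$$

The Efron–Stein inequality [21, Sec. 3.1] states that a function $L$ of independent variables satisfies $\operatorname{Var}L\le\sum_i\mathbb E(L-L^{(i)})^2$, whenever $L^{(i)}$ does not depend on variable $i$. Apply it to $L_1$ given $\mathbf X$, with $\mathbf Y=\mathbf Y_{(1)}$ and $L^{(i)}=-\log Q(\mathbf X|\mathbf Y_{-i})$. By Bayes' rule,
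$$\frac{Q(\mathbf x|\mathbf y)}{Q(\mathbf x|\mathbf y_{-i})}=\frac{W(y_i|x_i)}{Q(y_i|\mathbf y_{-i})}=\frac{Q(x_i|\mathbf y)}{Q(x_i|\mathbf y_{-i})}.$$
So $L_1-L^{(i)}$ is a difference of two nonnegative variables. Each has second moment at most $q\max_{0<t\le1}t\log^2t\le q$. Hence $\mathbb E\operatorname{Var}(L_1|\mathbf X)\le2qn$, which proves (6).

For an i.i.d. source, $\Psi_k(\mathbf P)=n\Psi_k(P)$ and $\Phi(\mathbf P)\ge n\Phi(P)$. Thus $\Delta_k\le\Psi_k(P)-\Phi(P)$.

For the reverse inequality, take $Q$ from (4). Let each agent list the candidates by decreasing $\prod_iQ(x_i|y_i)$. A candidate's rank is at most the reciprocal of this product, and a minimum is at most a geometric mean. Therefore
$$M_m^{(d)}\le\Big[\sum_xP(x)\big(\mathbb E_xQ(x|Y)^{-\rho/m}\big)^m\Big]^n .$$
By (4), the bracket tends to $e^{\Phi(P)}$ as $m\to\infty$. Together with (5), this proves the claim. ∎

Lemma 2 follows at once from the next two lemmas. Call a random variable $\xi$ *$\beta$-tame* if it takes finitely many values, has mean zero, and satisfies
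$$\mathbb E[\xi|\mathcal A]\ge\beta\log\Pr\{\mathcal A\}$$
for every event $\mathcal A=\{\xi<a\}$ of positive probability.

**Lemma 3.** Let $\xi=\imath_x(Y)-D_x$ with $Y\sim W_x$. If $\imath_x\le\ell$, then $\xi$ is $(\ell+1)$-tame. If $1/\mu(x)\le1+e^{\Lambda+\theta D_x}$ with $\Lambda\ge0$, then $\xi$ is $(\kappa_\rho\Lambda/\rho+2)$-tame.

*Proof.* Write $D=D_x$, $\ \Pr\{\mathcal A\}=1-u=e^{-d}$ and $t=-\mathbb E[\xi|\mathcal A]$. We may assume $u>0$. Jensen's inequality and $\mathbb Ee^{-\imath_x}\le1$ give $\mathbb E[\imath_x|\mathcal A]\ge-d$, that is, $D\ge t-d$. If $\imath_x\le\ell$, then $\mathbb E\xi=0$ gives
$$(1-u)t\le u(\ell-D).\tag{15}$$
Hence $t\le u(\ell+d)\le(\ell+1)d$, because $\ell\ge0$ and $u\le\min\{1,d\}$.

Under the second hypothesis, we may take $\ell=\Lambda+\theta D+e^{-\theta D}$. There is nothing to prove if $t\le2d$. Otherwise $D\ge d$, so $e^{-\theta D}\le(1-u)^\theta\le1-\theta u$. Inserting this and $D\ge t-d$ in (15) gives
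$$(1-\theta u)t\le u\Lambda+(1-\theta)ud+u(1-\theta u).$$
Since $(1-\theta)u\le1-\theta u$ and $u\le d$, definition (7) yields
$$t\le\frac{u\Lambda}{1-\theta u}+2d\le\Big(\frac{\kappa_\rho\Lambda}\rho+2\Big)d .\qquad∎$$

**Lemma 4 (Averaging).** Let $\xi_1,\dots,\xi_k$ be independent copies of a $\beta$-tame variable $\xi$, where $\beta\ge1$. If $k\ge\rho(\beta+2)+3$, then
$$\mathbb E\Big(\frac1k\sum_{j=1}^ke^{\xi_j}\Big)^{-\rho}\le1.$$

*Proof.* We first control a small negative moment of the average of two samples. Each further sample then raises the order of the moment by almost $1/(\beta+2)$.

*Step 1: a test function.* For $0<\gamma<1/\beta$, define the convex function
$$F_{\beta,\gamma}(y)=\begin{cases}1-\gamma y,&y\le\beta,\\(1-\gamma\beta)e^{-\gamma(y-\beta)},&y\ge\beta.\end{cases}$$
We claim that
$$\mathbb E\,F_{\beta,\gamma}(\xi+t)\le e^{-\gamma t}\qquad\text{for all real }t.\tag{16}$$
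Tameness gives
$$\mathbb E[a-\xi]_+\le\sup_{\epsilon>0}\epsilon(a-\beta\log\epsilon)=\beta e^{a/\beta-1}.$$
At $a=\beta$, this and $\mathbb E\xi=0$ force $\xi\le\beta$. For $t\le0$, the left side of (16) is therefore $1-\gamma t$, and the claim holds.

For $t>0$, let $\xi^*=\beta(1-E)$ with $E$ standard exponential. It has mean zero. Moreover, $\mathbb E[a-\xi^*]_+$ equals $\beta e^{a/\beta-1}$ for $a\le\beta$, and equals $a$ for $a\ge\beta$. Thus $\mathbb E[a-\xi]_+\le\mathbb E[a-\xi^*]_+$ for every $a$.

A convex function that decreases to $0$ at $+\infty$ is a positive mixture of the functions $[a-y]_+$. So replacing $\xi$ by $\xi^*$ can only increase the left side of (16). On the event $\beta E>t$, the variable $\xi^*+t$ is below $\beta$ and has conditional mean zero. Hence
$$\mathbb E\,F_{\beta,\gamma}(\xi^*+t)=e^{-t/\beta}+\int_0^{t/\beta}(1-\gamma\beta)e^{-\gamma t+\gamma\beta s-s}\,ds=e^{-\gamma t}.$$

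*Step 2: adding one sample.* Let $0<w<1$ and $\gamma=(1-w^2)/(\beta+2)$. We claim that
$$(1-w+we^y)^{-\gamma/w}\le F_{\beta,\gamma}(y)\qquad\text{for all real }y.\tag{17}$$
For $y\le\beta$, taking logarithms turns this into
$$\int_0^y\frac{ds}{w+(1-w)e^{-s}}\ge\int_0^y\frac{ds}{1-\gamma s}.\tag{18}$$
For $s\le0$ we have $w+(1-w)e^{-s}\ge1-(1-w)s\ge1-\gamma s$, since $\gamma\le1-w$. This proves (18) for $y\le0$.

For $0<y\le\beta$, Jensen's inequality bounds the left side of (18) below by $y/\sigma$, where
$$\sigma=w+(1-w)\frac{1-e^{-y}}y.$$
We have $\sigma\ge w$ and $(1-e^{-y})/y\le2/(2+y)$. Therefore
$$1-\sigma^2=(1-\sigma)(1+\sigma)\ge(1-w)\frac y{y+2}(1+w)\ge\gamma y .$$
Now (18) follows from $v/\sqrt{1-v}\ge-\log(1-v)$ at $v=\gamma y$.

For $y\ge\beta$, the logarithmic derivative of the left side of (17) is at most $-\gamma$, while that of the right side equals $-\gamma$. This proves (17).

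Let $r=\gamma/w$. For any constant $a>0$, inequalities (17) and (16), with $t=-\log a$, give
$$\mathbb E\big((1-w)a+we^\xi\big)^{-r}\le a^{-r(1-w)}.\tag{19}$$

*Step 3: the first two samples.* Now let $\gamma=1/(2\beta+4)\le1/6$ and $F=F_{\beta+2,\gamma}$. Since $\xi$ is also $(\beta+2)$-tame, (16) holds for $F$. We claim that, for $y\ge0$ and $v=\gamma y$,
$$\cosh(y/2)^{-\gamma}\le\tfrac12\big[e^{v/2}F(y)+e^{-v/2}F(-y)\big].\tag{20}$$

If $v\ge1/2$, the right side is $\frac12(\frac12e^{1/2}+1+v)e^{-v/2}\ge1.16\,e^{-v/2}$. The left side is at most $2^{1/6}e^{-v/2}\le1.13\,e^{-v/2}$.

If $v\le1/2$, the right side is
$$\cosh\tfrac v2-v\sinh\tfrac v2\ge1+\tfrac18v^2-0.51v^2\ge1-0.4v^2 .$$
Since $t^{-1}\log\cosh t$ increases, the left side is at most $\cosh(3v)^{-1/6}\le(1+4.5v^2)^{-1/6}$. The function $(1+4.5s)(1-0.4s)^6$ is log-concave on $[0,1/4]$, with endpoint values $1$ and $2.125\cdot0.9^6>1$. It is thus at least $1$ on that interval, which proves (20).

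Take $y=|\xi_2-\xi_1|$ and multiply (20) by $e^{-\gamma(\xi_1+\xi_2)/2}$. With $R_2=(e^{\xi_1}+e^{\xi_2})/2$, this gives
$$R_2^{-\gamma}\le\tfrac12\big[e^{-\gamma\xi_1}F(\xi_2-\xi_1)+e^{-\gamma\xi_2}F(\xi_1-\xi_2)\big].$$
By independence and (16), each term in the bracket has mean at most $1$. Hence $\mathbb ER_2^{-\gamma}\le1$.

*Step 4: iteration.* Put $c_2=1/2$. For $j\ge3$, let $w_j\in(0,1)$ be the solution of $(1-w)(1-w^2)/w=c_{j-1}$, whose left side decreases from $\infty$ to $0$. Set
$$c_j=\frac{1-w_j^2}{w_j},\qquad R_j=(1-w_j)R_{j-1}+w_je^{\xi_j}.$$
Since $(1-w_j)c_j=c_{j-1}$, Step 3 and (19) give $\mathbb E\,R_j^{-c_j/(\beta+2)}\le1$ by induction.

We have $c_j-c_{j-1}=1-w_j^2$, and
$$\frac1{c_{j-1}}-\frac1{c_j}\ge\frac{c_j-c_{j-1}}{c_j^2}\ge w_j^2 .$$
Thus $c_j-1/c_j$ grows by at least $1$ at each step. Also $w_3<0.6$, so $c_3>1$. It follows that $c_k\ge k-3\ge\rho(\beta+2)$, and Jensen's inequality gives $\mathbb ER_k^{-\rho}\le1$.

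Finally, $R_k$ is a convex combination of $e^{\xi_1},\dots,e^{\xi_k}$ with fixed weights. Its average over cyclic shifts of the indices is the sample mean. Convexity of $t^{-\rho}$ completes the proof. ∎
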